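\documentclass[aps,pra,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}
\title{Local solutions of quadratically parameterized estimation problems \\ for generic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum likelihood quantum state tomography is commonly carried out by writing the unknown matrix as a quadratic function of free parameters, a device shared by many other estimation methods. Where the parameterization is singular, it can create degenerate saddles and spurious local minima. Here we show that, for \emph{every} polynomial parameterization of degree at most two, a wide class of losses and almost all data, the objective is a Morse--Bott function. Thus every saddle is strict and the \L ojasiewicz exponent is $1/2$ at every stationary point, with no assumption on ranks, measurements or convexity. We then determine which proper quadratic parameterizations of a convex set are free of spurious local minima for generic data. They are exactly those that are open over the interior of the set, apart from a subset of codimension two. No condition at the boundary is needed. Both results fail in higher degree. In tomography it follows that, for any measurement and all frequencies outside an algebraic hypersurface, gradient descent on the triangular factor converges linearly to a maximum likelihood estimate from almost every starting point. A one-qubit example shows that some data must be excluded.
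\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Quantum state tomography (QST) estimates the density matrix of a system from measurements on many copies of it. The standard estimator is the maximum likelihood estimate (MLE) \cite{hradil}, which solves a convex problem over the positive semidefinite matrices of unit trace. In the procedure of James, Kwiat, Munro and White \cite{james,altepeter}, the constraints are removed by substituting $\rho=T^\dagger T/\tr(T^\dagger T)$ with $T$ triangular, and a local method is run on the entries of $T$. The substitution destroys convexity, so one must ask whether the method still returns the MLE.

Gon\c{c}alves, Gomes-Ruggiero, Lavor, Jim\'enez Far\'ias and Souto Ribeiro \cite{source} answered this question in the interior of the state space. They gave a topological condition under which a parameterization of a convex set creates no non-global local minimizers, and verified it for the triangular factors of full rank. The other factors were set aside by a density argument. They cannot be ignored, however. The MLE is often rank deficient \cite{blume}, and we exhibit below a one-qubit experiment in which a pure state is a non-global local minimizer. Two questions therefore remain. What does good behaviour of a parameterization in the interior imply at the boundary? And can an optimization method stagnate at a degenerate stationary point?

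These questions arise whenever a model is quadratic in its parameters, and several partial answers are known. Levin, Kileel and Boumal \cite{lkb} proved that a parameterization preserves local minimizers for all costs exactly when it is an open map. The triangular factorization is not open at the boundary. Unrestricted and symmetric factors are understood through arguments that use their particular structure \cite{bm,bvb,dw}. Blekherman, Sinn, Velasco and Zhang \cite{bsvz} characterized the spurious second-order points of sum-of-squares maps and found some on the boundary. Josz and Ouyang \cite{jo} computed \L ojasiewicz exponents, which govern convergence rates, at the global minimizers of several factorized problems. General genericity theorems such as \cite{dil} add a random linear function of the optimization variables (see \cite{lerario} for a random diagonal quadratic form). Noise in the data does not produce such a term: it acts only through the parameterization, and is invisible to first order in the singular directions that cause the difficulty.

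We show that noise in the data is nevertheless enough, for every parameterization of degree at most two. Theorem \ref{mb} states that for almost all data the objective is a Morse--Bott function. Its stationary points form manifolds on which the model is constant, and the Hessian is nondegenerate across them. Theorem \ref{dich} then settles the first question for all proper quadratic parameterizations of convex sets. If the map is open over the interior, outside a set of codimension two, then for almost all data every second-order point is a global minimizer of a convex loss, at the boundary as well. Otherwise, even least squares has non-global local minimizers for an open set of data. To our knowledge neither theorem was known. For QST they give a global convergence guarantee for the procedure of \cite{james} that needs neither a full-rank MLE nor informational completeness.

Two ingredients of the proofs are classical. The isotropy computation in Theorem \ref{mb} is the one used for generating families in singularity theory \cite{agv}. The covering argument in Lemma \ref{cover}, which discards a set of codimension two, goes back to Hilbert's work on ternary quartics \cite{hilbert}, and the same codimension condition is used in \cite{bsvz} to design a path-following algorithm. The new observation is that, in degree two, the stationarity equation is affine in the parameters once the gradient of the loss is fixed. This converts every null vector of the Hessian into a line of stationary points.

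Sections \ref{mle} and \ref{param} recall the likelihood and its parameterization. Section \ref{theory} proves the Morse--Bott theorem. Section \ref{main} proves the characterization and derives the results on tomography as corollaries. Section \ref{examples} contains examples that show the role of each hypothesis, and Section \ref{concl} concludes.

\section{Maximum Likelihood Estimation}\label{mle}

Let $\mathcal S$ be the set of $d\times d$ density matrices, and let $O_1,\dots,O_q$ be nonzero positive semidefinite operators describing the measurement. They need not be informationally complete. Write $p_\mu(\rho)=\tr(O_\mu\rho)$, and let $f_\mu=n_\mu/N$ be the normalized counts. An MLE is a minimizer over $\mathcal S$ of
\begin{equation}\label{like}
F_f(\rho)=\sum_{\mu=1}^q \ell\big(p_\mu(\rho),f_\mu\big).
\end{equation}
The multinomial, Poisson and Gaussian noise models give, respectively,
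\begin{equation}\label{ells}
\ell(p,f)=-f\log p,\qquad \ell(p,f)=p-f\log p,\qquad \ell(p,f)=\frac{(p-f)^2}{2p}.
\end{equation}
We allow any smooth $\ell$ on $(0,\infty)^2$ that shares the following properties with these three:
\begin{itemize}
\item for fixed $f$, it is convex in $p$ and tends to $+\infty$ as $p\to0$;
\item $\partial_p\ell$ is a rational function, and $\partial_f\partial_p\ell<0$.
\end{itemize}

The possible frequencies depend on how the experiment is run. We fix an affine subspace $\mathcal D\subset\R^q$ that contains $p(\rho)$ for every $\rho\in\mathcal S$, and take $f$ in the set $\mathcal D_+$ of its vectors with positive entries. Independent counts correspond to $\mathcal D=\R^q$. With a fixed number of shots per setting, $\mathcal D$ is defined by the normalization of each setting. Outcomes of probability zero are treated in Corollary \ref{finite}.

\section{Parameterized Density Matrix}\label{param}

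For $t\in\R^{d^2}$, let $T(t)$ be the upper triangular matrix with real diagonal whose real and imaginary parts are listed in $t$. Put
\begin{equation}\label{rhot}
X(t)=T(t)^\dagger T(t),\qquad \rho(t)=\frac{X(t)}{\norm t^2},\qquad \phi_f(t)=F_f(\rho(t)),
\end{equation}
where $\norm t^2=\tr X(t)$. The function $\phi_f$ is smooth on the open set where $t\ne0$ and all $p_\mu(\rho(t))>0$. The result of \cite{source} is that its local minimizers with $\det T(t)\ne0$ are global.

A stationary point of a smooth function is a \emph{second-order point} if the Hessian there is positive semidefinite, and a \emph{strict saddle} otherwise. Since $\rho(t)$ is many-to-one, we cannot expect the Hessian to be invertible. The appropriate substitute is the following.

\begin{defi}
A smooth function $\phi$ on an open subset of $\R^n$ is \emph{Morse--Bott} if, near each stationary point $t$, the set of stationary points is a submanifold whose tangent space at $t$ is $\ker\nabla^2\phi(t)$.
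\end{defi}

By the Morse--Bott lemma \cite{bh}, near a stationary point $t^*$ there are coordinates $(u_0,u_+,u_-)$ in which $\phi=\phi(t^*)+\norm{u_+}^2-\norm{u_-}^2$. In particular, the signature of the Hessian is constant on each connected component $\mathcal M$ of the stationary set. We use two consequences (see \cite{rb} for their role in optimization).
\begin{itemize}
\item[(M1)] If $\mathcal M$ contains a second-order point $t^*$, then $\mathcal M$ has a neighborhood $V$ such that $\phi>\phi(t^*)$ on $V\setminus\mathcal M$. So every stationary point is a local minimizer or a strict saddle.
\item[(M2)] Every point $t^*$ of the domain has a neighborhood on which, for some $C>0$,
\begin{equation}\label{loj}
|\phi(t)-\phi(t^*)|\le C\norm{\nabla\phi(t)}^2 .
\end{equation}
This is the \L ojasiewicz inequality with exponent $1/2$.
\end{itemize}

\section{The mapping $x(t)$ and its stationary points}\label{theory}

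We now leave tomography aside. A mapping $x:\R^n\to\R^m$ is called \emph{quadratic} if its components are polynomials of degree at most two. Let $U\subset\R^m$ and $B\subset\R^k$ be open, and let $F(y,b)$ be a smooth function on $U\times B$, which measures the misfit between a prediction $y$ and data $b$. We study
\begin{equation}\label{prob}
\min_t\ \phi_b(t)=F(x(t),b),\qquad t\in x^{-1}(U).
\end{equation}
The only requirement on $F$ is that the data can move its gradient in every direction.

\medskip\noindent{\bf Assumption A1.} The $m\times k$ matrix $\partial_b\nabla_yF(y,b)$ has rank $m$ at every point of $U\times B$.
\medskip

This holds for least squares, $F=\frac12\norm{y-b}^2$, and for $F=F_0(y)+b\cdot y$ with any smooth $F_0$. It is preserved by smooth changes of the coordinates $y$.

We shall use these standard facts on semialgebraic sets \cite{bcr,vdd}. Sets defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds, and its closure has the same dimension. A semialgebraic subset of $\R^k$ either contains a ball or lies in the zero set of a nonzero polynomial. Finally, a semialgebraic family of nonempty sets has a semialgebraic selection, which is smooth on each piece of a finite partition into submanifolds.

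\begin{teo}\label{mb}
Let $x$ be quadratic and let $F$ satisfy Assumption A1. There is a set $B_0\subset B$ of measure zero such that, for all $b\in B\setminus B_0$, the function $\phi_b$ is Morse--Bott and $x$ is constant on each connected component of its stationary set. If $U$, $B$ and $\nabla_yF$ are semialgebraic, then $B_0$ lies in the zero set of a nonzero polynomial.
\end{teo}

\begin{proof}
Let $J(t)$ be the Jacobian of $x$. For $g\in\R^m$ let $A(g)=\sum_ig_i\nabla^2x_i$. Because $x$ is quadratic, this symmetric matrix does not depend on $t$, and
\begin{equation}\label{affine}
J(t)^Tg=A(g)\,t+J(0)^Tg .
\end{equation}
With $g=\nabla_yF(x(t),b)$ and $H=\nabla_y^2F(x(t),b)$, the chain rule gives
\begin{equation}\label{hess}
\nabla\phi_b(t)=J(t)^Tg,\qquad \nabla^2\phi_b(t)=A(g)+J(t)^THJ(t).
\end{equation}

\emph{Step 1: a partition that does not depend on the data.} Consider the set of $g$ for which $J(t)^Tg=0$ has a solution $t$. It is semialgebraic, so it is a finite disjoint union of smooth semialgebraic submanifolds $Z$, on each of which $A(g)$ has constant rank. Put
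$$\Sigma_Z=\{(t,g)\ :\ g\in Z,\ J(t)^Tg=0\}.$$
By (\ref{affine}), the part of $\Sigma_Z$ over $g$ is the affine space $-A(g)^+J(0)^Tg+\ker A(g)$, where $A^+$ denotes the pseudoinverse. Since the rank is constant, $A(g)^+$ and $\ker A(g)$ vary smoothly on $Z$. Hence $\Sigma_Z$ is a smooth submanifold of $\R^n\times\R^m$, and its tangent space $\mathcal T$ at $(t,g)$ satisfies
\begin{equation}\label{sandwich}
\ker A(g)\times\{0\}\ \subset\ \mathcal T\ \subset\ \mathcal W:=\{(u,h)\ :\ A(g)u+J(t)^Th=0\}.
\end{equation}
The second inclusion is obtained by differentiating $J(t)^Tg=0$.

\emph{Step 2: the exceptional data.} On the open part of $\Sigma_Z$ where $x(t)\in U$, define
$$\Psi_b(t,g)=g-\nabla_yF(x(t),b).$$
A point $t$ is stationary for $\phi_b$ exactly when $\Psi_b(t,g)=0$ for some $Z$ and some $g$ with $(t,g)\in\Sigma_Z$. By Assumption A1, the map $(t,g,b)\mapsto\Psi_b(t,g)$ is a submersion. The parametric transversality theorem \cite{gp} then says that, for almost every $b$, zero is a regular value of $\Psi_b$ on $\Sigma_Z$. Let $B_0$ be the set of $b$ for which this fails for some $Z$. It has measure zero. In the semialgebraic case it is semialgebraic, which gives the last assertion.

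\emph{Step 3: the kernel of the Hessian.} Fix $b\notin B_0$ and a stationary point $t$, with its $g$ and $Z$. Abbreviate $J=J(t)$ and $A=A(g)$, and define linear maps
$$\pi(u,h)=(Ju,h)\in\R^m\times\R^m,\qquad \Theta(v,h)=h-Hv\in\R^m .$$
The differential of $\Psi_b$ at $(t,g)$ is the restriction of $\Theta\circ\pi$ to $\mathcal T$.

If $(u,h)$ and $(u',h')$ belong to $\mathcal W$, then
$$h'\cdot Ju-h\cdot Ju'=-(Au')\cdot u+(Au)\cdot u'=0 .$$
So the nondegenerate skew form $h'\cdot v-h\cdot v'$ on $\R^{2m}$ vanishes on $\pi(\mathcal W)$, and therefore $\dim\pi(\mathcal W)\le m$. On the other hand, zero is a regular value of $\Psi_b$, so $\Theta$ maps $\pi(\mathcal T)\subset\pi(\mathcal W)$ onto $\R^m$. It follows that $\Theta$ \emph{is injective on} $\pi(\mathcal W)$.

Let $u\in\ker\nabla^2\phi_b(t)$. By (\ref{hess}), the pair $(u,HJu)$ lies in $\mathcal W$, and $\Theta\pi(u,HJu)=0$. Injectivity gives $Ju=0$, and then (\ref{hess}) gives $Au=0$. The converse is clear, so
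\begin{equation}\label{kernel}
K:=\ker\nabla^2\phi_b(t)=\ker A\cap\ker J .
\end{equation}

\emph{Step 4: the stationary set.} The zero set of $\Psi_b$ in $\Sigma_Z$ is a submanifold, with tangent space $\mathcal T\cap\ker(\Theta\circ\pi)$ at $(t,g)$. By (\ref{sandwich}) and (\ref{kernel}), this space contains $K\times\{0\}$. The zero set lies in the graph of the smooth map $t\mapsto\nabla_yF(x(t),b)$. It therefore projects diffeomorphically onto a submanifold $\mathcal M_0\subset\R^n$ of stationary points, whose tangent space at $t$ contains $K$.

Choose $n-\dim K$ components of $\nabla\phi_b$ whose gradients at $t$ are independent. Near $t$, their common zeros form a submanifold $\mathcal M_1$ with tangent space $K$ at $t$, and $\mathcal M_1$ contains all stationary points near $t$. Thus $\mathcal M_0\subset\mathcal M_1$ locally, while $\dim\mathcal M_0\ge\dim\mathcal M_1$. The two manifolds consequently coincide near $t$, with each other and with the stationary set. This proves that $\phi_b$ is Morse--Bott. By (\ref{kernel}), the differential of $x$ vanishes on the tangent spaces of the stationary set, so $x$ is constant on its components.
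\end{proof}

Degree two was used only through (\ref{affine}), which gives the smoothness of $\Sigma_Z$ and the first inclusion in (\ref{sandwich}). Since the theorem holds for every quadratic mapping, it also holds for every restriction to an affine subspace. This extends (\ref{loj}) to piecewise quadratic models.

\begin{cor}\label{piece}
Let $x:\R^n\to\R^m$ be continuous, and quadratic on each closed cell of a finite hyperplane arrangement. Let $\phi_b=\frac12\norm{x-b}^2$, and let $\partial\phi_b$ be its Clarke subdifferential. For all $b$ outside the zero set of a nonzero polynomial, every $t^*$ has a neighborhood on which, for some $C>0$,
$$|\phi_b(t)-\phi_b(t^*)|\le C\operatorname{dist}\big(0,\partial\phi_b(t)\big)^2 .$$
\end{cor}

\begin{proof}
For each relatively open face $\Pi$ of the arrangement, the restriction of $x$ to $\Pi$ extends to a quadratic mapping on the affine hull of $\Pi$. Let $\phi^\Pi$ be the corresponding least squares function. By Theorem \ref{mb}, these finitely many functions are all Morse--Bott for $b$ outside the zero set of a nonzero polynomial.

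A point $t$ close to $t^*$ lies in a face $\Pi$ whose closure contains $t^*$. Every element of $\partial\phi_b(t)$ is a convex combination of the gradients at $t$ of the pieces whose cells contain $t$. These cells contain $\Pi$, so the orthogonal projection of that element onto the directions of $\Pi$ equals $\nabla\phi^\Pi(t)$. It remains to apply (\ref{loj}) to $\phi^\Pi$ at $t^*$.
\end{proof}

\section{Main Result}\label{main}

\subsection{Parameterizations of a convex set}

In this subsection $x:\R^n\to\R^m$ is quadratic and proper, meaning that preimages of compact sets are compact. Its image $\Omega$ is assumed to be convex with nonempty interior. We say that $x$ is \emph{open at} $t$ if it maps every neighborhood of $t$ onto a neighborhood of $x(t)$ in $\R^m$. Define
$$E=\{y\in\inte\Omega\ :\ x\text{ is not open at some point of }x^{-1}(y)\}.$$
This set is semialgebraic and consists of critical values of $x$, so $\dim E\le m-1$ by Sard's theorem. We set $\dim\emptyset=-1$.

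\medskip\noindent{\bf Assumption A2.} $\dim E\le m-2$.
\medskip

The assumption says nothing about the boundary of $\Omega$. The hypothesis verified in \cite{source} concerns the interior as well, and amounts in the present setting to a strong form of $E=\emptyset$.

\begin{lem}\label{cover}
Suppose that Assumption A2 holds. Let $V\subset\R^n$ be bounded and open, and let $C\subset\R^m$ be an open convex set that meets $x(V)$ and is disjoint from $x(\partial V)$. Then $C\cap\Omega\subset x(\overline V)$.
\end{lem}

\begin{proof}
Put $C'=(C\cap\inte\Omega)\setminus\overline E$. It is an open convex set from which finitely many submanifolds of codimension at least two have been removed. Hence it is connected, and it is dense in $C\cap\Omega$.

The set $x(V)\cap C'$ is open by the definition of $E$. It is closed in $C'$ because it equals $x(\overline V)\cap C'$. It is also nonempty. Indeed, by Sard's theorem the Jacobian of $x$ has rank $m$ somewhere, and hence on a dense set, since its minors are polynomials. The nonempty open set $V\cap x^{-1}(C)$ contains such a point, so its image contains an open subset of $C\cap\Omega$, which must meet $C'$.

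Thus $C'\subset x(V)$, and taking closures completes the proof.
\end{proof}

In the next theorem a linear map $\Lambda$ represents a measurement, which may be incomplete. The identity is always an allowed choice.

\begin{teo}\label{dich}
Let $x$ be a proper quadratic mapping whose image $\Omega$ is convex with nonempty interior.
\begin{itemize}
\item[(a)] Suppose that Assumption A2 holds. Let $\Lambda:\R^m\to\R^l$ be linear with $\Lambda\circ x$ proper, let $F$ satisfy Assumption A1 on $U\times B$ with $U\subset\R^l$, and let $B_0$ be the null set given by Theorem \ref{mb} for $\Lambda\circ x$. If $b\notin B_0$ and $t^*$ is a second-order point of $\phi_b(t)=F(\Lambda x(t),b)$, then $x(t^*)$ is a local minimizer of $z\mapsto F(\Lambda z,b)$ on $\Omega$. In particular, if $U$ and $F(\cdot,b)$ are convex, then $t^*$ is a global minimizer.
\item[(b)] Suppose that Assumption A2 fails. Then there is a nonempty open set of $b$ for which $\frac12\norm{x(t)-b}^2$ has a local minimizer that is not global.
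\end{itemize}
\end{teo}

\begin{proof}
(a) Let $\tilde x=\Lambda\circ x$ and $y^*=\tilde x(t^*)$, and let $\mathcal M$ be the component of the stationary set that contains $t^*$. By Theorem \ref{mb}, $\mathcal M$ is a closed subset of the compact set $\tilde x^{-1}(y^*)$. By (M1), there is a bounded open set $V\supset\mathcal M$, with closure in the domain of $\phi_b$, such that $\phi_b>\phi_b(t^*)$ on $\overline V\setminus\mathcal M$.

In particular, $y^*$ does not belong to the compact set $\tilde x(\partial V)$. Choose an open ball $\Delta\subset U$ around $y^*$ that misses this set, and apply Lemma \ref{cover} to $C=\Lambda^{-1}(\Delta)$. Every $z\in C\cap\Omega$ equals $x(t)$ for some $t\in\overline V$, so
$$F(\Lambda z,b)=\phi_b(t)\ge\phi_b(t^*).$$
As $C$ is a neighborhood of $x(t^*)$, this proves (a).

(b) Now $\dim E=m-1$. By semialgebraic selection there are a smooth hypersurface $Y\subset E$, with a smooth unit normal $\nu(y)$, and a smooth map $y\mapsto t(y)$ on $Y$, such that $x(t(y))=y$ and $x$ is not open at $t(y)$.

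Fix $y\in Y$, and write $J=J(t(y))$ and $A=A(\nu(y))$ in the notation of Section \ref{theory}. Let $S$ be the image of the differential of $t(\cdot)$ at $y$. Then $J$ maps $S$ bijectively onto the tangent space $T_yY$. Since $x$ is not open at $t(y)$, the matrix $J$ is not surjective. Hence
$$\im J=T_yY,\qquad \R^n=S\oplus\ker J,\qquad J^T\nu(y)=0 .$$
The last identity holds at every point of $Y$. Differentiating it along $Y$ shows that $Aw\in\im J^T$ for all $w\in S$. Therefore
\begin{equation}\label{block}
u\cdot Aw=0\qquad\text{for all }u\in\ker J,\ w\in S .
\end{equation}

We claim that the quadratic form $A$ is semidefinite on $\ker J$. After a rigid motion of $\R^m$ we may assume that $y=0$ and that $\nu(y)$ is the last basis vector. The first $m-1$ components of $x$ have independent gradients at $t(y)$. So in suitable local coordinates $(v,z)$ centered at $t(y)$ we have $x=(v,h(v,z))$, where $h$ and its gradient vanish at the origin. The Hessian of $h(0,\cdot)$ at $0$ is the restriction of $A$ to $\ker J$. If this form were indefinite, there would be arbitrarily small $z_+$ and $z_-$ with $h(0,z_+)>0>h(0,z_-)$. By continuity in $v$ and the intermediate value theorem on the segment $[z_-,z_+]$, the map $x$ would then be open at $t(y)$. This contradiction proves the claim.

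Take $b=y-s\nu(y)$ with $s$ real. By (\ref{hess}), $t(y)$ is a stationary point of $\frac12\norm{x-b}^2$, with Hessian $J^TJ+sA$. By (\ref{block}) this form is block diagonal with respect to $S\oplus\ker J$. The first block is positive definite for small $|s|$. The second is $sA|_{\ker J}$, which is positive semidefinite for one choice of the sign of $s$. Moreover $b\in\Omega$ for small $|s|$, so the minimum value is $0$, whereas the value at $t(y)$ is $s^2/2$.

Thus, for each $y\in Y$, the point $t(y)$ is a non-global second-order point for all $s$ in an open interval with endpoint $0$. The pairs $(y,s)$ with this property form a Borel set, and $(y,s)\mapsto y-s\nu(y)$ is a diffeomorphism near $Y\times\{0\}$. By Fubini's theorem, the corresponding data $b$ have positive measure. For almost all of them, Theorem \ref{mb} and (M1) show that $t(y)$ is a local minimizer. The set of $b$ that admit a non-global local minimizer is semialgebraic and has positive measure, so it contains a ball.
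\end{proof}

\subsection{The triangular factorization}

To apply the theorem to tomography, only the interior has to be examined. The next statement is essentially the one proved in \cite{source}.

\begin{prop}\label{chol}
The mapping $X(t)$ of (\ref{rhot}) is proper, its image is the cone of positive semidefinite matrices, and $E=\emptyset$.
\end{prop}

\begin{proof}
Properness follows from $\tr X(t)=\norm t^2$. The image is therefore closed, and it contains every positive definite matrix by Cholesky's factorization. Suppose that $T$ is invertible and that $\dot T^\dagger T+T^\dagger\dot T=0$ for a variation $\dot T$. Then $\dot TT^{-1}$ is skew-Hermitian and upper triangular with real diagonal, so it is zero. Hence $X$ is a local diffeomorphism at every point over the interior of the cone.
\end{proof}

\begin{cor}\label{tomo}
For any $O_1,\dots,O_q$, $\ell$ and $\mathcal D$ as in Section \ref{mle}, there is a polynomial $P$, not identically zero on $\mathcal D$, with the following property. If $f\in\mathcal D_+$ and $P(f)\ne0$, then $\phi_f$ is Morse--Bott, and $\rho(t^*)$ is an MLE for every second-order point $t^*$ of $\phi_f$.
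\end{cor}

\begin{proof}
The linear map $\Lambda X=(\tr O_1X,\dots,\tr O_qX,\tr X)$ takes values in the linear span of $\mathcal D\times\{1\}$, and $\Lambda\circ X$ is proper. In this span consider the open set
$$U=\{(\tau p,\tau)\ :\ p\in\mathcal D_+,\ \tau>0\},$$
with coordinates $(p,\tau)$. For data $b=(f,\lambda)\in\mathcal D_+\times(0,\infty)$, define
$$F=\sum_\mu\ell(p_\mu,f_\mu)+\tfrac12(\tau-\lambda)^2 .$$
The variations $(\dot p,\dot\tau)$ and $(\dot f,\dot\lambda)$ range over the same vector space. On it, the mixed second derivative of $F$ is the bilinear form
$$\sum_\mu\partial_f\partial_p\ell(p_\mu,f_\mu)\,\dot p_\mu\dot f_\mu-\dot\tau\dot\lambda ,$$
which is negative definite. So Assumption A1 holds, and the gradient of $F$ is semialgebraic. By Theorem \ref{mb}, the exceptional data lie in the zero set of a nonzero polynomial $R(f,\lambda)$. Fix $\lambda>0$ such that $P=R(\cdot,\lambda)$ is not identically zero.

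Let $P(f)\neq0$. Then the composite function
$$\tilde\phi(t)=\phi_f(t)+\tfrac12(\norm t^2-\lambda)^2$$
is Morse--Bott. In polar coordinates its first term depends only on the direction of $t$. Its second term depends only on $\norm t>0$ and has a single stationary point, which is a nondegenerate minimum. Hence $\phi_f$ is Morse--Bott too, and any second-order point $t^*$ of $\phi_f$, rescaled so that $\norm{t^*}^2=\lambda$, is a second-order point of $\tilde\phi$.

By Proposition \ref{chol} and Theorem \ref{dich}(a), $X(t^*)$ is a local minimizer of $F(\Lambda X,b)$ on the positive semidefinite cone. Restricting to $\tr X=\lambda$, we find that $\rho(t^*)$ is a local minimizer of $F_f$ on $\mathcal S$. It is global because $F_f$ is convex.
\end{proof}

It follows that the simplest optimization method suffices, without a special initial guess.

\begin{cor}\label{gd}
Let $f\in\mathcal D_+$ with $P(f)\ne0$, and let $c\in\R$. For every sufficiently small $\eta>0$ and almost every $t_0$ in $L=\{t:\norm t\ge1,\ \phi_f(t)\le c\}$, the iterates
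$$t_{j+1}=t_j-\eta\nabla\phi_f(t_j)$$
converge to a point $t^*$ such that $\rho(t^*)$ is an MLE. Moreover $\norm{t_j-t^*}\le C\theta^j$ for some $C>0$ and $\theta<1$.
\end{cor}

\begin{proof}
Write $\phi=\phi_f$. Since $\ell\to+\infty$ as $p\to0$, the part of $L$ on the unit sphere is a compact subset of the domain. Since $\phi$ is homogeneous of degree zero, its gradient and Hessian are then bounded on a $\delta$-neighborhood of $L$, for some $\delta>0$. For small $\eta$ the iteration map is thus a local diffeomorphism near $L$, and
\begin{equation}\label{descent}
\phi(t_{j+1})\le\phi(t_j)-\frac\eta2\norm{\nabla\phi(t_j)}^2,\qquad
\norm{t_{j+1}}^2=\norm{t_j}^2+\eta^2\norm{\nabla\phi(t_j)}^2 .
\end{equation}
The equality uses $t\cdot\nabla\phi(t)=0$. So the iterates stay in $L$, the sum $\sum_j\norm{\nabla\phi(t_j)}^2$ is finite, and the iterates are bounded.

Their accumulation points form a compact set of stationary points with a common value $\phi_\infty$. Put $e_j=\phi(t_j)-\phi_\infty\ge0$. By (\ref{loj}) and compactness, $e_j\le C_1\norm{\nabla\phi(t_j)}^2$ for all large $j$. Then (\ref{descent}) gives
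$$e_{j+1}\le\Big(1-\frac{\eta}{2C_1}\Big)e_j,\qquad \norm{t_{j+1}-t_j}^2\le2\eta e_j .$$
Hence $t_j$ converges geometrically to a stationary point $t^*$.

We exclude strict saddles as in \cite{lee}. By the center-stable manifold theorem, each strict saddle has a neighborhood such that the points whose orbits remain in it form a null set. Countably many of these neighborhoods cover the strict saddles in $L$, and preimages of null sets under a local diffeomorphism are null. So for almost every $t_0$ the limit is a second-order point, and Corollary \ref{tomo} applies.
\end{proof}

Any frequencies can be moved off the hypersurface $P=0$ by an arbitrarily small random perturbation. Although counts are integers, their own statistical noise usually does this, whatever the true state is.

\begin{cor}\label{finite}
Suppose that $\sum_\mu O_\mu$ is a multiple of the identity and that $\ell$ is one of the functions (\ref{ells}), extended by continuity to $f=0$. Let $\rho_0\in\mathcal S$ be arbitrary, let the counts $n_\mu$ be independent Poisson variables with means $Np_\mu(\rho_0)$, and let $f=n/N$. Then the conclusions of Corollaries \ref{tomo} and \ref{gd} hold with probability at least $1-C_0N^{-1/2}$, where $C_0$ does not depend on $N$.
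\end{cor}

\begin{proof}
Let $\mathcal I=\{\mu:p_\mu(\rho_0)>0\}$, so that $f_\mu=0$ for $\mu\notin\mathcal I$. The sum $\sum_\mu p_\mu(\rho)$ is constant on $\mathcal S$. Therefore $F_f$ differs by a constant from $\sum_{\mu\in\mathcal I}\tilde\ell(p_\mu,f_\mu)$, where $\tilde\ell=-f\log p$ or $\tilde\ell=f^2/(2p)$. Both functions have the properties listed in Section \ref{mle}.

Apply Corollary \ref{tomo} to the operators indexed by $\mathcal I$, with $\mathcal D=\R^{\mathcal I}$. The conclusions hold unless the nonzero polynomial $P_1(f)=P(f)\prod_{\mu\in\mathcal I}f_\mu$ vanishes. A polynomial of degree $D$ in independent random variables, each of which takes any given value with probability at most $\alpha$, vanishes with probability at most $D\alpha$. This is the Schwartz--Zippel lemma \cite{schwartz}, proved by induction on the number of variables. A Poisson variable of mean $a$ takes any given value with probability at most $a^{-1/2}$. So we may take $C_0=\deg P_1/\sqrt{\min_{\mu\in\mathcal I}p_\mu(\rho_0)}$.
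\end{proof}

\section{Examples}\label{examples}

The first three examples show, by exact computation, that the hypotheses are needed. The fourth illustrates the reach of Section \ref{theory} outside tomography.

\medskip\noindent{\bf Example 1.} \emph{Some data must be excluded.} Measure a qubit with the tetrahedral operators $O_\mu=\frac14(I+a_\mu\cdot\sigma)$, where $\sigma$ is the vector of Pauli matrices, $\kappa=1/\sqrt3$, and
$$a_1=\kappa(1,1,1),\quad a_2=\kappa(-1,-1,1),\quad a_3=\kappa(1,-1,-1),\quad a_4=\kappa(-1,1,-1).$$
Suppose that the counts are proportional to $(1,1,3,3)$. The state with Bloch vector $(0,0,-\sqrt3/2)$ reproduces these frequencies exactly and is the unique MLE. In terms of the Bloch vector $r$, the multinomial objective is, up to a constant,
$$-\tfrac18\log\big[(1+\kappa r_3)^2-\kappa^2(r_1+r_2)^2\big]-\tfrac38\log\big[(1-\kappa r_3)^2-\kappa^2(r_1-r_2)^2\big].$$
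Let $T$ have diagonal $(t_1,t_2)$ and upper entry $t_3+it_4$. On the sphere $\norm t=1$ we have $r=(2t_1t_3,\,-2t_1t_4,\,2t_1^2-1)$. With $t^*=(0,0,1,0)$, expansion in $t_1$ gives
$$\phi_f(t)-\phi_f(t^*)=t_1^2\left[-\frac{2-\sqrt3}2+\frac{2+\sqrt3}4(t_3-t_4)^2+\frac{3(2-\sqrt3)}4(t_3+t_4)^2\right]+O(t_1^4).$$
The bracket equals $1$ at $t^*$, so $t^*$ is a local minimizer. However, $\rho(t^*)=\operatorname{diag}(0,1)$ is pure and is not the MLE. Thus the conclusion of \cite{source} does not extend to all parameters for all data.

The bracket is negative at $(0,1,0,0)$, which represents the same state. The signature of the Hessian therefore changes along the stationary manifold $t_1=0$. This is the behaviour that Theorem \ref{mb} rules out for generic data.

\medskip\noindent{\bf Example 2.} \emph{The degree must be two.} For $x(t)=t^3$ and every $b\ne0$, the origin is a second-order point of $\frac12(t^3-b)^2$ and is not a local minimizer. So Theorem \ref{mb} fails in degree three, and so does Theorem \ref{dich}(a).

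Genuine local minimizers can also persist. Take the real $2\times2$ triangular factorization and force its first diagonal entry to be nonnegative by writing it as $s^2$. This gives
$$x(s,u,v)=(s^4,\ s^2u,\ u^2+v^2).$$
The mapping is proper, and its image is the convex cone $\{y:y_1,y_3\ge0,\ y_2^2\le y_1y_3\}$. Its Jacobian determinant $8s^5v$ does not vanish over the interior, so $E=\emptyset$. Yet
$$\tfrac12\norm{x-b}^2=\tfrac12(b_1^2+b_2^2)+\tfrac12(u^2+v^2-b_3)^2-b_2us^2+O(s^4).$$
For every $b$ in the interior with $b_2\ne0$, the points with $s=0$, $u^2+v^2=b_3$ and $b_2u<0$ are non-global local minimizers. The freedom in the signs of the diagonal of $T$, which looks redundant, is therefore useful.

\medskip\noindent{\bf Example 3.} \emph{Assumption A2 can fail.} The mapping $x(z)=z^2+2\bar z$ of $\mathbb C=\R^2$ is proper, and it is onto because its topological degree is two. Near $z=-1$, use the coordinates $a=1+\operatorname{Re}z$ and $w=\operatorname{Im}x$. Then
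$$\operatorname{Re}x=-1+a^2-\frac{w^2}{4(a-2)^2}.$$
For each small $w$ this has a nondegenerate minimum in $a$, at which $x$ is not open. Hence $E$ contains an arc, and case (b) of Theorem \ref{dich} occurs.

\medskip\noindent{\bf Example 4.} \emph{Other quadratic models.} In matrix sensing and matrix completion, the predictions are $\tr(C_i^TGG^T)$ or $\tr(C_i^TG_1G_2^T)$, where the $C_i$ are fixed matrices and the factors are the parameters. Suppose that the observations carry noise with a density. By Theorem \ref{mb}, the least squares objective almost surely has only strict saddles and local minimizers, and satisfies (\ref{loj}) everywhere. This holds for every number of columns and all $C_i$, with no restricted isometry condition. By contrast, for exact data and an overestimated rank, the exponent at global minimizers can be $3/4$ \cite{jo}.

The predictions $\sum_j a_j\max(0,w_j\cdot\xi_i)$ of a network with one hidden layer of rectified linear units are quadratic in $(a,w)$ on each cell of the arrangement $w_j\cdot\xi_i=0$. By Corollary \ref{piece}, for any inputs $\xi_i$, any width and almost all labels, the squared training loss has \L ojasiewicz exponent $1/2$ at every point.

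\section{Conclusion}\label{concl}

For a model that is quadratic in its parameters, noise in the data removes every degeneracy of the objective except the redundancy of the parameterization itself. As a consequence, whether a proper quadratic parameterization of a convex set creates spurious local minima for generic data is decided in the interior of the set, and in codimension one. This explains why the interior analysis of \cite{source} leads to the right practical conclusion for tomography, even though that conclusion fails at the boundary for special data.

The results are qualitative in one respect. We have not bounded the degree of the exceptional polynomial, and the rate in Corollary \ref{gd} depends on the data. In particular, we do not claim a running time that is polynomial in the dimension. Data close to those of Example 1 can be expected to cause long plateaus, so the attention to stopping criteria recommended in \cite{source} remains necessary.

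\end{document}
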